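# A Global Approximation Scheme for Heat Exchanger Networks with Tree-like Match Graphs and Bounded Temperature Range

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the work needed to certify a near-global optimum of a heat exchanger network with $n$ exchangers. Let $w$ be the treewidth of the graph of matched process streams, and let $\kappa\ge1$ bound the temperature change of every stream branch in units of the minimum approach temperature, EMAT. An algorithm is given that takes $(n\kappa/\varepsilon)^{O((w+1)\kappa/\varepsilon)}$ operations and returns a rigorous lower bound, together with a design costing at most $1+\varepsilon$ times that bound. The design satisfies the heat balances exactly and the temperature specifications to within $\varepsilon\,\mathrm{EMAT}/2$. Logarithmic mean driving forces, concave costs, fixed charges, optional exchangers and nonisothermal mixing are allowed.

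Exact feasibility is obtained under isothermal mixing when each stream ends in a utility exchanger of linear cost, and no bounds are imposed on loads or intermediate temperatures. For bounded $\kappa$ and bounded price ratios, this gives a polynomial-time approximation scheme on planar and all other minor-free match graphs. Hardness results show that the restrictions on the graph cannot be dropped unless P = NP, and that the exponent $w/\varepsilon$ is nearly optimal under the exponential time hypothesis.

## Introduction

Quesada and Grossmann (1992) studied networks with fixed topology, linear area costs, arithmetic mean driving forces and isothermal mixing. Their main result, Property 5, states that a spatial branch and bound search either stops at a global optimum or produces bounds converging to it. No bound on the work is given. Global methods for richer models were developed by Zamora and Grossmann (1998), Björk and Westerlund (2002), and Mistry and Misener (2016), also without polynomial bounds.

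Several complexity results are relevant. Furman and Sahinidis (2001) proved that network synthesis, in which the matches must be selected, is NP-hard. Letsios et al. (2018) gave approximation algorithms for the number of matches; see also the survey by Letsios et al. (2020). For sums of linear ratios, Depetrini and Locatelli (2011) and Mittal and Schulz (2013) gave fully polynomial approximation schemes when the number of ratios is fixed. Here this means a fixed number of exchangers.

The closest result is due to Bienstock and Muñoz (2018; Theorem 7 in the preprint). They solve polynomial problems on networks of treewidth $w$ within a feasibility tolerance, using a linear program whose size has exponent $O(\Delta w)$. The parameter $\Delta$ is the number of variables and constraints at one vertex. A stream has a temperature after every exchanger it passes, so $\Delta$ can be of order $n$ even on a star.

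The algorithm of this paper has exponent $O((w+1)\kappa/\varepsilon)$, however many exchangers lie on a stream. To my knowledge it is the first approximation scheme for total cost, with a temperature tolerance, that is polynomial for all networks with bounded $w$ and $\kappa$. It also dispenses with the four modeling assumptions listed above.

The argument rests on the monotonicity of the temperature along a stream. Enumeration of monotone step profiles was used by Bansal et al. (2006) for unsplittable flow. Dynamic programming on tree decompositions is standard, and the extension to minor-free graphs follows Baker (1994).

## Mathematical model

Each process stream $v$ has a fixed inlet temperature and a heat capacity flowrate $F_v>0$. It passes in order through nonempty groups $G_{v,1},\dots,G_{v,m_v}$ of parallel exchangers. An exchanger $e$ joins a hot and a cold process stream, or a process stream and a utility with fixed terminal temperatures. Write $v\in e$ for its process streams and $Q_e$ for its load.

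Temperatures are expressed as *displacements* from the inlet: a drop for a hot stream and a rise for a cold one. The heat balances give the displacement after group $k$:

$$x_{v,k}=\frac1{F_v}\sum_{l\le k}\ \sum_{e\in G_{v,l}}Q_e,\qquad x_{v,0}=0. \tag{1}$$

The branch through $e\in G_{v,k}$ enters at $u_{ev}=x_{v,k-1}$ and leaves at

$$z_{ev}=x_{v,k}\quad\text{(isothermal mixing)},\qquad z_{ev}=x_{v,k-1}+Q_e/F_{ev}\quad\text{(nonisothermal)}. \tag{2}$$

In the second case the branch flows $F_{ev}\ge0$ are variables. They sum to $F_v$ in each group and are positive when $Q_e>0$. The quotient is read as zero when $Q_e=0$. On a utility side, $u=0$ and $z\ge0$ is a constant.

Let $a_e$ be the difference between the supply temperatures of the hot side $h$ and the cold side $c$. The two approach temperatures are

$$\theta_e=(a_e-u_{eh}-z_{ec},\ \ a_e-z_{eh}-u_{ec}). \tag{3}$$

Some exchangers may be optional. An absent exchanger has zero load, no cost and no constraints. The problem is

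$$
\begin{aligned}
C^*=\inf\ & \sum_{e\text{ present}} f_e(Q_e,\theta_e)\\
\text{s.t. }& \text{(1)–(3)},\qquad x^L_{v,k}\le x_{v,k}\le x^U_{v,k},\\
& \theta_e\ge \mathrm{EMAT},\quad Q_e^L\le Q_e\le Q_e^U\qquad(e\text{ present}),
\end{aligned}\tag{G}
$$

where $\mathrm{EMAT}>0$, $Q_e^L\ge0$, and inequalities on $\theta_e$ are componentwise. The bounds for $k=m_v$ are the outlet specifications. Bounds that are not wanted are taken infinite.

Each $f_e$ is nonnegative, nondecreasing and concave in $Q$, and nonincreasing in $\theta$. It is also assumed that

$$f_e(Q,t\theta)\le f_e(Q,\theta)/t\qquad(0<t\le1). \tag{4}$$

These conditions hold for

$$f_e=\alpha_e+d_eQ+c_e\left(\frac{Q}{U_e\,\Delta T(\theta)}\right)^{\beta_e},\qquad 0<\beta_e\le1,$$

with nonnegative coefficients, whenever the mean $\Delta T$ is increasing and homogeneous of degree one. This includes the arithmetic and logarithmic means.

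Problem (P) of Quesada and Grossmann is the special case with $\alpha_e=0$, $\beta_e=1$, the arithmetic mean, isothermal mixing, no optional exchangers, and groups ordered as in the superstructure of Yee and Grossmann (1990). Its bounds on the mean driving forces are discussed after Property 3.

Let $R_v>0$ bound every $z_{ev}$, and hence every $x_{v,k}$, in all feasible designs. The span of the supply temperatures, utilities included, is always valid. Under isothermal mixing a positive upper bound on the outlet displacement is also valid. Put

$$\kappa=\max\{1,\ \max_v R_v/\mathrm{EMAT}\},\qquad K=\max_v m_v .$$

The *match graph* has the process streams as vertices, with two streams adjacent if at least one exchanger joins them. Its treewidth $w$ is at most the smaller of the numbers of hot and cold streams.

For $0<\varepsilon\le1$, an **$\varepsilon$-design** satisfies (1)–(3) and the load bounds exactly, and violates each temperature bound and approach constraint by at most $\varepsilon\,\mathrm{EMAT}/2$.

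Work is measured in arithmetic operations and evaluations of the $f_e$. For (P) with rational data, all numbers used have polynomial length.

## Motivating Example

Consider a preheat train in which one cold stream passes through $n$ exchangers in series. Each of $n/2$ hot streams meets it twice, at arbitrary positions. The objective has $n$ nonconvex terms, and every load affects all later temperatures of the cold stream.

The flowsheet, with exchangers as vertices, is a path together with an arbitrary perfect matching. Its treewidth is unbounded: a serpentine path with matching edges between neighboring rows forms a hexagonal grid. The match graph, however, is a star.

If the temperature of the cold stream is rounded to one of $L+1$ levels, it can change level at most $L$ times. There are therefore only $\binom{n+L}{L}$ rounded profiles. The next section shows that a profile can be enforced by $2L+1$ sums of loads. Once the profile is chosen, the hot streams interact only through these sums.

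## Partitioning Scheme

Set

$$L=\lceil18\kappa/\varepsilon\rceil,\qquad N=n(L+1),\qquad \delta_v=R_v/L,\qquad \omega_v=\delta_vF_v/N .$$

Then $\delta_v\le\delta:=\varepsilon\,\mathrm{EMAT}/18$.

A *pattern* of stream $v$ is an integer sequence $0=p_0\le p_1\le\dots\le p_{m_v}\le L$ such that

$$p_k\delta_v\le x^U_{v,k},\qquad (p_k+1)\delta_v\ge x^L_{v,k}\qquad(k\ge1). \tag{5}$$

An index $k$ is a *jump* if $p_k>p_{k-1}$. The *check positions* are $m_v$, the jumps, and the positive indices immediately preceding jumps. There are at most $\min\{m_v,2L+1\}$ of them.

Given nonnegative loads, define the integers

$$Y_{v,k}=\sum_{l\le k}\ \sum_{e\in G_{v,l}}\lfloor Q_e/\omega_v\rfloor .$$

At most $n\le N$ terms are rounded, so

$$x_{v,k}/\delta_v-1\le Y_{v,k}/N\le x_{v,k}/\delta_v. \tag{6}$$

**Property 1.** *Suppose that*

$$N(p_k-2)\le Y_{v,k}\le N(p_k+2) \tag{7}$$

*at every check position. Then at every position*

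$$(p_k-2)\delta_v\le x_{v,k}\le(p_k+3)\delta_v. \tag{8}$$

*Proof.* Let $[i,j]$ be the maximal interval containing $k$ on which the pattern is constant. Each endpoint is either a check position or zero, and (7) holds trivially at zero. Since $Y_{v,i}\le Y_{v,k}\le Y_{v,j}$ and $p_i=p_k=p_j$, inequality (7) holds at $k$. Now apply (6). ∎

## Underestimator problem

Call a group *labeled* if its stream is nonisothermal and its index is a jump. Every present exchanger in such a group receives a label $s_{ev}\in\{0,\dots,L\}$, which represents the temperature change of its branch. For $e\in G_{v,k}$ define

$$\bar u_{ev}=p_{k-1}\delta_v,\qquad 
\bar z_{ev}=\begin{cases}(p_{k-1}+s_{ev})\delta_v&\text{in a labeled group},\\ p_k\delta_v&\text{otherwise.}\end{cases}$$

Let $\bar\theta_e$ be given by (3) with these values, utility sides being unchanged. In each labeled group, the available flow is represented by the constraint

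$$W_{v,k}=\sum_{e\in G_{v,k}\text{ present}}\left\lfloor\frac{Q_e}{(s_{ev}+1)\omega_v}\right\rfloor\le N+n. \tag{9}$$

The load of a present exchanger is taken from a finite list $\Lambda_e\subset[Q_e^L,\bar Q_e]$, where $\bar Q_e=\min\{Q_e^U,\min_{v\in e}F_vR_v\}$. Two variants are used.

* **Variant A (arbitrary data).** The list consists of the points $Q_e^L+j\min_{v\in e}\omega_v$, $j=0,1,\dots$, in this interval. There are at most $NL+1$.
* **Variant B (integer data).** Assume that all $F_vR_v$, all finite load bounds, and all finite duty bounds $F_vx^L_{v,m_v}$ and $F_vx^U_{v,m_v}$ are integers. Put $D=\max_vF_vR_v$. The list consists of the multiples of $\gamma=1/(NL)$ in the interval. Note that $\gamma\le\omega_v$ for every $v$. In this variant the outlet specifications are also imposed exactly:

$$F_vx^L_{v,m_v}\le\sum_{e\ni v}Q_e\le F_vx^U_{v,m_v}. \tag{10}$$

The underestimator problem selects the patterns, the present exchangers, their loads and their labels:

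$$
\begin{aligned}
C_L=\min\ &\sum_{e\text{ present}}f_e(Q_e,\bar\theta_e)\\
\text{s.t. }&Q_e\in\Lambda_e,\quad\bar\theta_e\ge\mathrm{EMAT}\qquad(e\text{ present}),\\
&\text{(7) at check positions, (9) in labeled groups, (10) in variant B.}
\end{aligned}\tag{GL}
$$

**Property 2.** *In both variants, $C_L\le C^*$.*

*Proof.* Take any feasible design, with loads $Q^\circ$ and approach temperatures $\theta^\circ$. Keep the same exchangers present, and choose

$$p_k=\lfloor x_{v,k}/\delta_v\rfloor,\qquad s_{ev}=\lfloor(z_{ev}-u_{ev})/\delta_v\rfloor .$$

These are valid patterns and labels, and $\bar u\le u$, $\bar z\le z$. For an unlabeled group of a nonisothermal stream, the last inequality follows from $p_k=p_{k-1}$. Hence $\bar\theta_e\ge\theta_e^\circ\ge\mathrm{EMAT}$.

Next find loads $Q_e\in\Lambda_e$ for the present exchangers with

$$|Q_e-Q_e^\circ|\le\omega_v\quad(v\in e),\qquad \sum f_e(Q_e,\bar\theta_e)\le\sum f_e(Q^\circ_e,\bar\theta_e). \tag{11}$$

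In variant A, round each load down.

In variant B, consider the polytope defined by (10) and

$$\gamma\lfloor Q_e^\circ/\gamma\rfloor\le Q_e\le\gamma\lceil Q_e^\circ/\gamma\rceil .$$

It contains $Q^\circ$. Each column of (10) has at most one unit entry in a hot row and at most one in a cold row, so the matrix is totally unimodular. All vertices therefore have coordinates in $\gamma\mathbb Z$, and they respect the integer bounds $Q_e^L$ and $\bar Q_e$. With $\bar\theta$ fixed the objective is concave, so some vertex satisfies (11).

By (11), rounding changes each $x_{v,k}$ by at most $n\omega_v/F_v\le\delta_v$. Together with (6), this gives (7).

In a labeled group, $Q_e^\circ\le F_{ev}(s_{ev}+1)\delta_v$. Therefore

$$\sum_e\frac{Q_e^\circ}{(s_{ev}+1)\omega_v}\le\frac{F_v\delta_v}{\omega_v}=N .$$

Rounding adds at most one to each term, which gives (9).

Thus (GL) has a feasible solution whose value is at most $\sum f_e(Q_e^\circ,\theta_e^\circ)$. ∎

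**Property 3.** *Every feasible solution of (GL) of value $\bar C$ yields an $\varepsilon$-design of cost at most $(1+\varepsilon)\bar C$. In variant B this design meets the outlet specifications exactly.*

*Proof.* Keep the loads and compute the displacements by (1). By (5) and (8), each temperature bound is violated by at most $3\delta$. Also $u_{ev}\le\bar u_{ev}+3\delta$.

In an unlabeled group, split the flow in proportion to the loads. Then $z_{ev}\le x_{v,k}\le\bar z_{ev}+3\delta$. If all loads in a group vanish, whether it is labeled or not, any split gives the same bound.

In a labeled group with positive load, (9) implies

$$0<S:=\sum_e\frac{Q_e}{(s_{ev}+1)\omega_v}\le N+2n .$$

Choose $F_{ev}=F_vQ_e/((s_{ev}+1)\omega_vS)$, with zero flow for absent exchangers. These flows sum to $F_v$. For $Q_e>0$, using $s_{ev}\le L$,

$$\frac{Q_e}{F_{ev}}=(s_{ev}+1)\delta_v\frac SN\le(s_{ev}+1)\delta_v\left(1+\frac2{L+1}\right)\le(s_{ev}+3)\delta_v .$$

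Hence $z_{ev}\le\bar z_{ev}+6\delta$ in every case. By (3) and $\bar\theta_e\ge\mathrm{EMAT}$,

$$\theta_e\ge\bar\theta_e-9\delta\ge(1-\varepsilon/2)\,\bar\theta_e .$$

This gives the required tolerance on the approach constraints. By monotonicity and (4), the cost is at most $\bar C/(1-\varepsilon/2)\le(1+\varepsilon)\bar C$. The last assertion is (10). ∎

In (P), the bounds $\Delta T^L_e$ and $\Delta T^U_e$ come from a preanalysis of the other constraints. If they are instead independent specifications, require the mean of $\bar\theta_e$ to lie in $[\Delta T_e^L,\Delta T_e^U+2\delta]$. Property 2 persists, because under isothermal mixing its proof gives $\theta^\circ_e\le\bar\theta_e\le\theta^\circ_e+2\delta$. By (8), the recovered design violates these bounds by at most $6\delta$.

## Algorithm

The *counters* of a stream are $Y_{v,k}$ at its check positions, $W_{v,k}$ for its labeled groups and, in variant B, $\sum_{e\ni v}Q_e/\gamma$. For a fixed pattern, each counter is a sum of nonnegative integer contributions from individual exchangers.

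**Step 0. Initialization.** List the patterns of all streams and the sets $\Lambda_e$.

**Step 1. Decomposition.** Compute a tree decomposition of the match graph of width at most $5w+4$. This takes $2^{O(w)}n$ operations (Bodlaender et al., 2016). Put it in nice form (Cygan et al., 2015), with empty root and leaf bags. Introduce every exchanger at exactly one node whose bag contains its process streams.

**Step 2. Tables.** A state of a node specifies a pattern and partial counter values for each stream in the bag. Proceed from the leaves, retaining the least cost for each state.

* At a leaf, the empty state has cost zero.
* When a stream is introduced, try each of its patterns with zero counters.
* When an exchanger is introduced, try every load and choice of labels with $\bar\theta_e\ge\mathrm{EMAT}$, and also absence if it is optional. Add its cost and its contributions to the counters.
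* At a join, combine states with identical patterns by adding their counters and costs.
* When a stream is forgotten, retain only states satisfying its constraints in (GL), and delete its entries from the state.

Discard any state in which a counter exceeds its upper bound.

**Step 3. Recovery.** If the root has no state, report that (G) is infeasible. Otherwise return its cost $C_L$, trace back a solution, and construct the design of Property 3.

**Property 4.** *Let $J=\min\{K,L\}$. The algorithm solves (GL) exactly in $(nL)^{O((w+1)J)}$ operations in variant A. In variant B this bound is multiplied by $D^{O(w+1)}$.*

*Proof.* Consider the choices made for streams and exchangers introduced at or below a node. The table entry of a state is the least cost of those choices that produce the state and satisfy the constraints of all introduced exchangers and forgotten streams.

This follows by induction over the five rules. The cost and contributions of an exchanger depend only on its own choices and on the patterns of its streams, which are in the bag. The two subtrees at a join share no exchanger and no stream outside the bag. When a stream is forgotten, all of its exchangers have been introduced. Discarding states is harmless because counters never decrease. The root entry is therefore $C_L$.

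A stream has at most $\binom{m_v+L}{L}\le(n+L)^J$ patterns. It has at most $3J+1$ counters of types $Y$ and $W$, each between $0$ and $N(L+2)$. The additional counter in variant B is at most $nDNL$. A bag contains $O(w+1)$ streams, so the table size obeys the stated bound.

A join takes work quadratic in the table size. An exchanger has at most $|\Lambda_e|(L+1)^2+1$ choices, and the number of nodes is polynomial in $n$. The bound follows. ∎

## Convergence

The main result follows by combining these properties.

**Property 5.** *For every instance of (G) and every $0<\varepsilon\le1$, the algorithm stops after*

$$(2n\kappa/\varepsilon)^{\,O\left((w+1)\min\{K,\ \kappa/\varepsilon\}\right)}$$

*operations. It either proves that (G) is infeasible, or returns a number $C_L$ and an $\varepsilon$-design of cost $C$ such that*

$$C_L\le C^*,\qquad C\le(1+\varepsilon)\,C_L .$$

*With the integer data of variant B, the outlet specifications can be met exactly at an additional factor $D^{O(w+1)}$ in the work.*

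*Proof.* Property 4 gives the work bound and an optimal solution of (GL), if one exists. Property 2 gives the lower bound and justifies a report of infeasibility. Property 3 gives the design. ∎

**Corollary 1.** *For every feasible instance of (P), one further linear program gives an exactly feasible design whose cost exceeds $C_L$ by $O(\varepsilon)$. The constant depends on the instance.*

*Proof.* The feasible loads form a polytope, and the returned loads violate its inequalities by $O(\varepsilon)$. By Hoffman's (1952) error bound, their distance from the polytope is $O(\varepsilon)$. A nearest point in the maximum norm is found by linear programming. The objective is Lipschitz on the compact convex set where $0\le Q_e\le\bar Q_e$ and $\theta_e\ge\mathrm{EMAT}/2$, and this set contains both points. ∎

Thus convergent lower and upper bounds, as in Quesada and Grossmann's theorem, are recovered for every instance of (P), now with a rate.

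## Exact feasibility and minor-free match graphs

A utility exchanger that forms the last group of a stream will be called its *trim*. Consider feasible instances of (G) satisfying the following conditions.

* **(T1)** Mixing is isothermal. Every stream has a prescribed outlet displacement $R_v>0$ and a mandatory trim. There are no bounds on intermediate temperatures, and none on loads except nonnegativity.
* **(T2)** The cost of each trim is linear in its load, with unit cost at most $c_1$ when $\theta\ge\mathrm{EMAT}$. In feasible designs every exchanger costs at least $c_0Q_e$, where $c_0>0$.

Let $\mu=\max\{1,c_1/c_0\}$. The other exchangers may still be optional and have concave costs and fixed charges. For (P) with positive area costs, one may take $c_0=\min_e c_e/(U_ea_e)$.

The following theorem of Demaine et al. (2005) is used. For every fixed graph $\Gamma$ there is a constant $c_\Gamma$ such that, for each $k\ge1$, the vertices of a graph with no $\Gamma$ minor can be partitioned in polynomial time into $k+1$ classes, any $k$ of which induce a graph of treewidth at most $c_\Gamma k$.

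**Property 6.** *Assume (T1) and (T2), and let the match graph exclude a fixed minor, as planar graphs do. An exactly feasible design of cost at most $(1+\varepsilon)C^*$ can be found in*

$$(2n\kappa\mu/\varepsilon)^{O(\kappa\mu^2/\varepsilon^2)}$$

*operations. For a match graph of treewidth $w$, the exponent can be replaced by $O((w+1)\kappa\mu/\varepsilon)$.*

*Proof.* Put $\eta=\varepsilon/(7\mu)$. Each load is counted in at most two stream duties, so

$$\sum_vF_vR_v\le2C^*/c_0. \tag{12}$$

*Reducing the treewidth.* Suppose that some non-trim loads of a feasible design are lowered and the trims make up the difference. Intermediate displacements do not increase, and outlets are unchanged. No approach temperature decreases, so the design remains feasible. Its cost rises by at most $2c_1$ times the total reduction.

Partition the streams as in the theorem above, with $k=\lceil1/\eta\rceil$. In instance $i$, require all non-trim loads on the streams of class $i$ to vanish. These streams stay at their inlet temperatures until their trims. Their neighbors therefore see them as utilities at constant temperature, connected by exchangers with $Q^U=0$. Exchangers with no process stream outside class $i$ contribute a known minimum cost. Thus instance $i$ is, up to this constant, an instance of (G) of treewidth $O(1/\eta)$. Let $C_i^*$ be its optimum, including the constant.

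A feasible design of cost $C$ has total load at most $C/c_0$, and each exchanger meets at most two classes. Some class therefore meets a non-trim load of at most $2\eta C/c_0$. Removing this load and taking the infimum over designs gives

$$\min_iC_i^*\le(1+4\mu\eta)C^*. \tag{13}$$

*Restoring feasibility.* Solve (GL) for instance $i$ in variant A with accuracy $\eta$. On each stream $v$ outside class $i$, list the non-trim exchangers in group order. Mark the first $3\delta_vF_v$ units of their load, or all of it if there is less. Reduce each load by the largest amount marked on it by one of its streams. By (8), the new displacements satisfy

$$x'_{v,j}\le\max\{0,\ x_{v,j}-3\delta_v\}\le p_j\delta_v\qquad(j<m_v). \tag{14}$$

By (5), $p_{m_v}\delta_v\le R_v\le(p_{m_v}+1)\delta_v$. Each trim can therefore be given a nonnegative load that attains $R_v$ exactly.

By (14), every approach temperature is at least its value in $\bar\theta$, except possibly at the outlet end of a trim. That temperature is fixed by the data, so it is at least EMAT. It also falls short of its value in $\bar\theta$ by at most $\delta_v\le\eta\,\mathrm{EMAT}/18$. The design is thus feasible.

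*Cost.* No non-trim exchanger costs more than in (GL). By (4), each trim would carry its former load at no more than $1+\eta$ times its cost in (GL).

By (8), $R_v-x_{v,m_v}\le3\delta_v$. Hence the trim load of $v$ rises by at most $3\delta_vF_v$ plus the reductions made on $v$. Each reduction affects at most two streams, so by (12) the increases total at most

$$9\sum_v\delta_vF_v\le\frac\eta2\sum_vF_vR_v\le\frac{\eta C^*}{c_0}.$$

The design therefore costs at most $(1+\eta)C_i^*+\mu\eta C^*$. By (13), the best of the $k+1$ designs costs at most

$$\big[(1+\eta)(1+4\mu\eta)+\mu\eta\big]C^*\le(1+7\mu\eta)C^*=(1+\varepsilon)C^*.$$

Property 4 gives the work bound. For treewidth $w$, omit the partition. ∎

## Limits of the method

The exponential time hypothesis (ETH) implies that 3-SAT with $m_0$ clauses cannot be solved in time $2^{o(m_0)}$ (Impagliazzo et al., 2001).

**Property 7.** *There is a constant $\varepsilon_0>0$ for which the following hold, already for problem (P) with $\kappa\le4$.*

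1. *For unrestricted match graphs, finding an $\varepsilon_0$-design of cost at most $(1+\varepsilon_0)C^*$ is NP-hard, even without bounds on intermediate temperatures.*
2. *With one cold stream whose intermediate temperatures may be bounded, finding an exactly feasible design of cost at most $(1+\varepsilon_0)C^*$ is NP-hard.*
3. *Under ETH, there is no $\alpha\in(0,1)$ for which an $\varepsilon$-design of cost at most $(1+\varepsilon)C^*$ can always be found in time $(2n/\varepsilon)^{O((w/\varepsilon)^{1-\alpha})}$ times a polynomial in the input length. This holds for $\varepsilon=\varepsilon_0$. It also holds for $w=1$ if intermediate bounds are allowed.*
4. *Under (T1) and (T2), with $\mu$ bounded by a constant and unrestricted match graphs, finding a feasible design of cost at most $(1+\varepsilon_0)C^*$ is NP-hard.*

The proof is given in Appendix A. Parts 1 and 4 show that Properties 5 and 6 need a restriction on the graph to give polynomial time. Part 2 shows that the tolerance in Property 5 cannot simply be removed.

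## Examples

**Example 1.** For the preheat train of the motivating example, $w=1$. The work is $(2n\kappa/\varepsilon)^{O(\kappa/\varepsilon)}$. The same bound holds with any number of matches per hot stream, with splits, and with logarithmic mean driving forces.

**Example 2.** Consider the synthesis superstructure of Yee and Grossmann (1990), with $N_H$ hot streams, $N_C$ cold streams and $N_S$ stages. It has $N_HN_CN_S$ optional process exchangers, while $w\le\min\{N_H,N_C\}$ and $K\le N_S+1$. The exponent in Property 5 is

$$O\big(\min\{N_H,N_C\}\cdot\min\{N_S,\kappa/\varepsilon\}\big).$$

With fixed numbers of cold streams and stages, the work is polynomial in $N_H$, $\kappa$ and $1/\varepsilon$.

## Conclusions

A monotone temperature profile can be enforced to a prescribed accuracy by a number of counters that is independent of the number of exchangers. For bounded treewidth, bounded temperature range and a fixed temperature tolerance, this replaces convergence in the limit by a polynomial work bound. The result covers the concave costs, logarithmic means and variable configurations that Quesada and Grossmann left for later work. Under (T1) and (T2), with bounded temperature range and price ratio, it extends to exactly feasible designs on minor-free match graphs.

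These are worst-case results with large exponents. No computational advantage over branch and bound on small networks is claimed.

## Appendix A. Proof of Property 7

The PCP theorem of Dinur (2007), with the bounded-occurrence reduction of Papadimitriou and Yannakakis (1991), gives constants $B$ and $g\in(0,1)$ with the following property. A 3-SAT formula with $m_0$ clauses can be transformed in polynomial time into one with $m\le m_0(\log m_0)^{O(1)}$ clauses of at most three literals, in which each variable occurs in between one and $B$ clauses. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates at least $gm$ clauses.

**Construction.** Put

$$\rho=1/\lceil100/g\rceil,\qquad \Phi=B/\rho,\qquad \varepsilon_0=\rho/\Phi,\qquad \mathrm{EMAT}=1.$$

Create one stage for each variable, followed by one for each clause, giving $M\le4m$ stages. Hot streams traverse them in increasing order and cold streams in decreasing order.

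Distribute the stages among $s\le M$ cold streams, each receiving between one and $\ell=\lceil M/s\rceil$ stages. A cold stream has inlet temperature $0$ and flowrate $\ell\Phi$. Fix its temperature after each of its stages so that a variable stage has duty $\Phi$ and a clause stage has duty $1$. All cold temperatures then lie in $[0,1]$. When $s=M$, only outlet temperatures are fixed.

Each literal is a hot stream with inlet temperature $4$, flowrate $\Phi$ and a free outlet. It has an exchanger of zero cost in the stage of its variable, and an exchanger in the stage of every clause containing it.

In clause stage $j$, let $b_j\in[3,4]$ be $4$ minus the prescribed mean cold temperature. The exchangers of this stage cost $b_jQ/\Delta T$. Suppose one of them has mean hot displacement $y$, and the mean cold temperature is at most $\tau\ge0$ below its prescribed value. Its unit cost then satisfies

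$$\frac{b_j}{\Delta T}\ge\frac{b_j}{b_j+\tau-y}\ge1+\frac{y-\tau}{b_j}\ge1+\frac y4-\frac\tau3. \tag{A1}$$

Supplying each stage from any one of its hot streams gives hot displacements at most $1+B/\Phi\le2$. The instance is therefore always feasible.

**Satisfiable formulas.** Supply each variable stage from its false literal, and each clause stage from a true literal. True literals have displacement at most $B/\Phi=\rho$. Hence

$$C^*\le m/(1-\rho/3)\le(1+\rho)m .$$

Any design within a factor $1+\rho$ of $C^*$ costs at most $(1+3\rho)m$.

**Unsatisfiable formulas.** Put $\varepsilon=\varepsilon_0/\ell$ and take any $\varepsilon$-design. Each stage duty differs from its prescribed value by at most $\varepsilon\ell\Phi=\rho$.

After a variable stage, the displacements of its two literals sum to at least $1/2$. Declare the literal with the smaller displacement true, breaking ties arbitrarily. Every false literal then has displacement at least $1/4$ in all clause stages. At least $gm$ clauses contain only false literals. By (A1) with $\tau=\rho$, the cost is at least

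$$(1-\rho)(1-\rho+g/16)\,m\ge(1-3\rho+g/16)\,m>(1+3\rho)m .$$

**Parts 1–3.** Taking $s=M$ proves part 1. Taking $s=1$ proves part 2, since a feasible design is an $\varepsilon$-design for every $\varepsilon$.

For every $s$ we have $w\le s$, $n=O(m)$ and $s/\varepsilon=s\ell/\varepsilon_0=O(m)$. The running time in part 3 would decide satisfiability in time $2^{O(m^{1-\alpha}\log m)}=2^{o(m_0)}$. The two special cases are $s=M$ and $s=1$.

**Part 4.** Take $s=M$ and $c_0=\rho/(24\Phi)$. Give each cold stream a trim with utility temperature $4$ and cost $2Q$. Give each hot stream outlet displacement $2$ and a trim with utility temperature $0$ and cost $c_0Q$. Let the exchangers in variable stages cost $4c_0Q/\Delta T$. Then (T1) and (T2) hold with constant $\mu$.

For a satisfiable formula, these changes add at most $8\Phi c_0$ per variable to the cost of the design above. There are at most $3m$ variables, so $C^*\le(1+2\rho)m$.

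For an unsatisfiable formula, take a feasible design and define the assignment as before. If a clause stream receives process load $q\le1$, then (A1) holds with $\tau=1-q$, and its trim costs $2(1-q)$. The exchangers of this stream therefore cost at least $1$ in total. They cost at least $17/16$ if all its literals have displacement at least $1/4$ after their variable stages.

A violated clause can escape the latter bound only if it contains a variable whose two displacements sum to less than $1/2$. The cold stream of such a variable pays at least $\Phi\ge B$ for its trim, which covers $1/16$ for each of its clauses. The total cost is thus at least

$$(1+g/16)m>(1+\varepsilon_0)(1+2\rho)m .\qquad ∎$$
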